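# The critical variance exponent for quasi-likelihood model selection in integer-valued time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized quasi-likelihood selection among count autoregressions whose knots or thresholds are unrestricted in number and position. The conditional distribution is unknown. Its variance grows like the power $\tau\in[1,2]$ of the conditional mean, while the quasi-likelihood uses the power $\gamma\in[0,2]$. For a general class of infinite collections, we prove strong consistency when the penalty exceeds an explicit function of the largest count. For spline autoregressions with $\gamma<\tau$, we determine the order of the minimal penalty. In that model, under a moment condition when $\tau=2$, the BIC is consistent if and only if $\tau<1+\gamma/2$ or $\gamma=2$. Thus the Poisson BIC is consistent exactly when $\tau<3/2$, and it overfits negative binomial data with probability tending to one. The negative binomial BIC is consistent for every $\tau$.

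## 1 Introduction

Quasi-likelihood methods fit a conditional mean without modelling the conditional distribution. One picks a working variance function, and the estimator is consistent even if this choice is wrong (Wedderburn (1974), Gouriéroux *et al.* (1984)). For counts, the usual choices are the Poisson variance (Ahmad and Francq (2016)) and the negative binomial variance (Aknouche *et al.* (2018)). Diop and Kengne (2020) extended this robustness to model selection. In a finite collection of regular models with geometrically decaying memory, the Poisson quasi-likelihood with the BIC penalty finds the true model with probability tending to one.

Their nonlinear example is the spline autoregression of Davis and Liu (2016),
$$\lambda_t=\mathbb E(Y_t\mid\mathcal F_{t-1})=\omega+b\lambda_{t-1}+\sum_{\xi\in m}\beta_\xi(Y_{t-1}-\xi)^+ ,\tag{1.1}$$
where $m$ is a finite set of integer knots. Davis and Liu propose locating the knots by maximum likelihood and choosing their number by an information criterion, but their theory treats the knots as known. Diop and Kengne choose them from a short fixed list. Since counts are unbounded, the natural collection consists of all finite sets of integers. We ask whether the conditional distribution remains irrelevant for such collections.

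Consistency without a prior bound is known for some correctly specified likelihoods. See Csiszár and Shields (2000) and van Handel (2011) for Markov chains, and Gassiat and van Handel (2013) for mixtures. Kengne (2020) proves strong consistency of Gaussian quasi-likelihood selection in finite collections. Gonzalo and Pitarakis (2002) select a bounded number of thresholds within a trimmed range. Mendes (2026) obtains weak consistency of the least squares BIC with martingale errors, bounded regression functions and $o(\log n)$ candidate orders. These results do not cover the situation met here, where the ratio of the true variance to the working variance is unbounded over the region being searched.

Suppose that the true variance is of order $\lambda^\tau$, as in the power law of Taylor (1961), and that the working variance is of order $\lambda^\gamma$. In model (1.1) we obtain the following orders for the smallest consistent penalty per parameter, where $\alpha$ is the tail index of $Y_t$.

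| Regime | Minimal penalty |
|---|---|
| $\gamma<\tau<2$ | $(\log n)^{(\tau-\gamma)/(2-\tau)}\log\log n$, up to constants |
| $\gamma<\tau=2$ | $n^{(2-\gamma)/\alpha+o(1)}$ |

We also settle the consistency of the BIC for every pair $(\tau,\gamma)$. The sufficiency part holds for general spline and threshold models with several lags and feedback. It needs no mixing condition and no identifiability of the overfitted models.

The first rate has a simple explanation. A spurious knot at level $x$ raises the quasi-likelihood by about $x^{\tau-\gamma}Z^2$, with $Z$ nearly standard normal. The sample reaches levels of order $(\log n)^{1/(2-\tau)}$, and the largest $Z^2$ over these levels is of order $\log\log n$.

Section 2 sets out the framework and states a uniform bound on the quasi-likelihood. Section 3 defines the procedure and gives the main results. Section 4 applies them to standard distributions. All proofs of the main results are in Section 5.

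## 2 Notation, assumptions and quasi-likelihood

### 2.1 The framework

Fix integers $p,q\ge1$ and constants $c_1>0$, $c_2\ge1$, $\bar b\in(0,1)$. Let $\Theta$ be the set of pairs $\theta=(b,g)$ with $b\in[0,\infty)^q$ and $g:\mathbb N_0^p\to\mathbb R$ such that
$$\sum_jb_j\le\bar b,\qquad c_1\le g(x)\le c_2(1+|x|).$$
It is compact and metrizable for pointwise convergence.

Throughout, $(Y_t)_{t\in\mathbb Z}$ is a stationary ergodic $\mathbb N_0$-valued process with finite mean and natural filtration $(\mathcal F_t)$. Put $X_t=(Y_t,\dots,Y_{t-p+1})$, and let $\lambda_t(\theta)$ be the stationary solution of
$$\lambda_t(\theta)=g(X_{t-1})+\sum_{j=1}^qb_j\lambda_{t-j}(\theta).\tag{2.1}$$
We assume that $\lambda_t:=\mathbb E(Y_t\mid\mathcal F_{t-1})=\lambda_t(\theta^*)$ for some $\theta^*=(b^*,g^*)\in\Theta$.

The collection $\mathcal M$ of competing models is countable. A model $m$ has an integer dimension $|m|\ge1$, a linear space $S_m$ of functions on $\mathbb N_0^p$ with $\dim S_m\le|m|$, and a parameter set $\Theta(m)\subset\{\theta\in\Theta:g\in S_m\}$.

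**Example 2.1 (knots).** Take $p=q=1$. A model is any finite set $m\subset\mathbb N_0$, with $|m|=\#m+2$. The set $\Theta(m)$ consists of the $(b,g)\in\Theta$ with
$$g(y)=\omega+\sum_{\xi\in m}\beta_\xi(y-\xi)^+,\qquad\beta_\xi\ge0,\qquad b+\sum_\xi\beta_\xi\le1 .$$
The knot $\xi=0$ is the linear term.

**Example 2.2 (thresholds).** A model is a partition of $\mathbb N_0^p$ into finitely many rectangles, and $S_m$ is the space of functions that are affine on each rectangle. Here $|m|$ is $q$ plus $p+1$ times the number of rectangles.

### 2.2 Notation and assumptions

Write $\varepsilon_t=Y_t-\lambda_t$. The letters $c,C$ denote positive deterministic constants that may change between occurrences and do not depend on $n$, $m$ or $\theta$. We write $u\asymp u'$ if $cu\le u'\le Cu$. Fix $\tau\in[1,2]$.

**(A1)** There are $c_0,C_0>0$ such that $\mathbb E(e^{u\varepsilon_t}\mid\mathcal F_{t-1})\le\exp(C_0u^2\lambda_t^\tau)$ whenever $|u|\le c_0\lambda_t^{1-\tau}$.

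**(A2)** For all integers $R\ge2$ and $d\ge1$, the spaces $S_m$ with $|m|\le d$ have at most $R^{Cd}$ distinct restrictions to $\{0,\dots,R\}^p$.

**(A3)** We have $\theta^*\in\Theta(m^*)$, and no $\theta$ in the closure of $\bigcup\{\Theta(m):m\ne m^*,\ |m|\le|m^*|\}$ satisfies $\lambda_0(\theta)=\lambda_0$ a.s.

Assumption (A1) is a Bernstein condition, and it becomes weaker as $\tau$ increases. Assumption (A2) holds in both examples, and also for splines with coefficients of either sign. Assumption (A3) says that $m^*$ is the unique smallest correct model.

For the sharp results we add three conditions.

**(A4)** The collection is that of Example 2.1, and $\theta^*\in\Theta(m^*)$ with $m^*\neq\emptyset$, $b^*>0$ and $\beta^*_\xi>0$ for $\xi\in m^*$. With $a=\sum_\xi\beta^*_\xi$, we have $a+b^*<1$.

**(A5)** Given $\mathcal F_{t-1}$, the law of $Y_t$ is $\pi(\cdot;\lambda_t)$, where $\pi(\cdot;\lambda)$ has mean $\lambda$ and is stochastically increasing in $\lambda\ge c_1$. Its variance $v$ is continuously differentiable, with $v(\lambda)\ge c\lambda^\tau$ and $|v'(\lambda)|\le C\lambda$. Moreover,
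$$\pi(y+1;\lambda)\ge\frac{c\,\pi(y;\lambda)}{y+1}>0\quad(y\in\mathbb N_0),\qquad\sum_{y\ge K\lambda}\pi(y;\lambda)\ge c_Ke^{-\lambda^{2-\tau}/c_K}\quad(K\ge1),$$
for some constants $c_K>0$.

**(A6)** If $\tau=2$, then $\mathbb EY_0^s<\infty$ for some $s>\max\{1,2(2-\gamma)\}$, with $\gamma$ defined below.

For the Poisson quasi-likelihood, (A6) is the moment condition used by Diop and Kengne (2020). Section 4 verifies (A1) and (A5) for the usual count distributions.

### 2.3 The quasi-likelihood

The working variance $V$ is positive and continuously differentiable on $(0,\infty)$. For some $\gamma\in[0,2]$, it satisfies $V(z)\asymp z^\gamma$ and $|V'(z)|\le Cz^{\gamma-1}$ for $z\ge1$. Least squares, the Poisson quasi-likelihood and the negative binomial quasi-likelihood correspond to $V(z)=1$, $z$ and $z+z^2/r_0$, for any fixed $r_0>0$. Set
$$\ell(y,z)=\int_{c_1}^z\frac{y-u}{V(u)}\,du,\qquad\widehat L_n(\theta)=\sum_{t=1}^n\ell\big(Y_t,\widehat\lambda_t(\theta)\big),$$
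where $\widehat\lambda_t(\theta)$ is computed from (2.1) with all presample values equal to zero. Define also
$$R_n=\max\{Y_1,\dots,Y_n,\log n\},\qquad\Phi(R)=1+\int_1^Ru^{\tau-\gamma-1}du,$$
$$\mathsf d(z,z')=z^{-\gamma}\min\{(z'-z)^2,1\},\qquad\mathcal D_n(\theta)=\sum_{t=1}^n\mathsf d\big(\lambda_t,\lambda_t(\theta)\big).$$
Thus $\Phi(R)$ is of order $R^{\tau-\gamma}$, $\log R$ or $1$ according as $\tau>\gamma$, $\tau=\gamma$ or $\tau<\gamma$.

**Proposition 2.3.** *Assume (A1) and (A2). Almost surely, for all large $n$, all $m\in\mathcal M$ and all $\theta\in\Theta(m)$,*
$$\widehat L_n(\theta)-\widehat L_n(\theta^*)\le-c\,\mathcal D_n(\theta)+C\,|m|\,\Phi(R_n)\log R_n .$$

A direct covering argument would give $\log n$ in place of $\log R_n$, which is too large to say anything about the BIC.

## 3 The selection procedure and asymptotic results

### 3.1 The penalized contrast

For a positive sequence $(\kappa_n)$, put
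$$\widehat C_n(m)=-2\sup_{\theta\in\Theta(m)}\widehat L_n(\theta)+\kappa_n|m|,$$
and let $\widehat m_n$ minimize $\widehat C_n$ over the whole of $\mathcal M$. The BIC is the choice $\kappa_n=\log n$.

The procedure is *strongly consistent* if, almost surely, $m^*$ is the unique minimizer for all large $n$. It *overfits* if $\mathbb P(|\widehat m_n|>|m^*|)\to1$.

### 3.2 Asymptotic results

The first theorem covers general collections and allows a data-dependent penalty.

**Theorem 3.1.** *Assume (A1)–(A3). There is a constant $C$ such that the procedure is strongly consistent whenever, almost surely, $\kappa_n=o(n)$ and $\kappa_n\ge C\,\Phi(R_n)\log R_n$ for all large $n$.*

**Corollary 3.2.** *Assume (A1)–(A3).*

1. *If $\gamma=2$, the penalty $\kappa_n=(\log R_n)^3$ is strongly consistent, whatever the value of $\tau$.*
2. *Let $\tau<2$, and suppose that $g^*(x)\le a_0+\sum_{j\ge1}a_jx_j$ with $a_j\ge0$ and $\sum_{j\ge1}a_j+\sum_jb_j^*<1$. Then almost surely $R_n\le C(\log n)^{1/(2-\tau)}$ for large $n$. In particular, the BIC is strongly consistent if $\tau<1+\gamma/2$.*

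The next theorem shows that Theorem 3.1 is sharp when the working variance grows too slowly.

**Theorem 3.3.** *Assume (A1) and (A4)–(A6), with $\gamma<\tau$ and $\kappa_n=o(n)$.*

1. *Let $\tau<2$ and $\varphi_n=(\log n)^{(\tau-\gamma)/(2-\tau)}\log\log n$. There are constants $c,C$ such that the procedure is strongly consistent if $\kappa_n\ge C\varphi_n$, and overfits if $\kappa_n\le c\varphi_n$.*
2. *Let $\tau=2$. Every penalty $\kappa_n\le n^{o(1)}$ overfits. Suppose further that $Y_0$ has a tail index $\alpha$, meaning that $\log\mathbb P(Y_0>x)/\log x\to-\alpha$. Then, for each $\delta>0$, the procedure is strongly consistent if $\kappa_n\ge n^{(2-\gamma)/\alpha+\delta}$, and overfits if $\kappa_n\le n^{(2-\gamma)/\alpha-\delta}$.*

For the BIC there is a complete dichotomy.

**Theorem 3.4.** *Assume (A1) and (A4)–(A6). The BIC is strongly consistent if*
$$\tau<1+\frac\gamma2\qquad\text{or}\qquad\gamma=2 .$$
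*In every other case it overfits.*

Multiplying $V$ by a constant does not change $\gamma$. Hence the customary correction by a constant dispersion factor does not move this boundary.

These statements are asymptotic, and the constants in Theorem 3.3 are not identified. The maximal lags $p,q$ are fixed, and the lower bounds are proved for Example 2.1 only.

## 4 Some examples

### 4.1 Distributions with a power variance

Let $\pi(\cdot;\lambda)$ be the Poisson mixture over a Gamma law with shape $k=r\lambda^{2-\tau}$ and scale $h=\lambda^{\tau-1}/r$, where $r>0$ (see Greene (2008)). Its variance is $\lambda+\lambda^\tau/r$. The usual negative binomial model is the case $\tau=2$.

The centered cumulant function is $-k\log(1-h(e^u-1))-\lambda u$. It is at most $C\lambda(1+h)u^2$ for $|u|\le c/(1+h)$, and $1+h\asymp\lambda^{\tau-1}$. This gives (A1).

For (A5), the family is stochastically increasing because $k$ and $h$ are nondecreasing in $\lambda$. The ratio of successive probabilities is $\frac{y+k}{y+1}\frac h{1+h}\ge c$. The Gamma variable divided by $\lambda$ has density at least $ce^{-Ck}$ on $[2K,2K+1]$. A Poisson variable with mean at least $c_1$ exceeds half its mean with probability bounded below, which gives the tail condition.

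The Poisson family itself satisfies (A1) and (A5) with $\tau=1$, by Stirling's formula. For the existence of stationary ergodic solutions, see Davis and Liu (2016) and Aknouche and Francq (2021).

Under (A4) and (A6), Theorem 3.4 therefore gives three conclusions for these laws.

- The least squares BIC always overfits, even for Poisson data.
- The Poisson BIC is consistent if and only if $\tau<3/2$.
- The negative binomial BIC is always consistent, whatever the value of $r_0$.

### 4.2 The negative binomial model with nonlinear dynamics

For $\tau=2$, the tail index solves the equation of Kesten (1973) and Goldie (1991).

**Proposition 4.1.** *Assume (A4), with negative binomial conditional law of variance $\lambda+\lambda^2/r$. Let $\Gamma$ be a Gamma variable with shape $r$ and mean one. Then $Y_0$ has a tail index $\alpha>1$, which is the unique positive root of $\mathbb E(b^*+a\Gamma)^\alpha=1$.*

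In particular, (A6) is automatic for $\gamma=2$. For $\gamma=1$ it is equivalent to $(a+b^*)^2+a^2/r<1$, the condition in Proposition 4.1 of Diop and Kengne (2020). Under this condition the Poisson BIC overfits. Their other penalty, $n^{1/3}$, is strongly consistent if
$$(a+b^*)^3+3(a+b^*)a^2/r+2a^3/r^2<1,$$
and overfits if this quantity exceeds one.

Their simulations use $a=0.55$ and $b^*=0.15$, with knots restricted to $\{1,2,3,4\}$. The quantity above equals $0.43$ for $r=8$ and $1.31$ for $r=1$. Once the restriction is lifted, only $n^{1/3}$ remains consistent for $r=8$, and both penalties overfit for $r=1$.

## 5 Proofs of the main results

Let $G(z)=\int_{c_1}^zdu/V(u)$ and $D(z,z')=\int_z^{z'}(u-z)\,du/V(u)$. Then
$$\ell(Y_t,z')-\ell(Y_t,\lambda_t)=\varepsilon_t\big(G(z')-G(\lambda_t)\big)-D(\lambda_t,z').\tag{5.1}$$
If $(f_t)$ is predictable and $|f_t|\le c_0\lambda_t^{1-\tau}$, then (A1) and Ville's maximal inequality for nonnegative supermartingales give
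$$\mathbb P\Big(\exists n:\ \sum_{t=1}^nf_t\varepsilon_t>C_0\sum_{t=1}^nf_t^2\lambda_t^\tau+x\Big)\le e^{-x}.\tag{5.2}$$

Let $\widetilde\lambda_t(\theta)$ solve (2.1) for $t\ge1$, with $\widetilde\lambda_t(\theta)=\lambda_t$ for $t\le0$. For $t>p$, the difference of any two of $\lambda_t(\theta)$, $\widehat\lambda_t(\theta)$, $\widetilde\lambda_t(\theta)$ solves the homogeneous recursion. It is therefore almost surely $O(\bar b^{\,t/q})$, uniformly in $\theta$.

Also $|\partial_z\ell(y,z)|\le C(y+z)$ for $z\ge c_1$, and $\sup_\theta\lambda_t(\theta)$ is integrable. Hence the three corresponding quasi-likelihoods $L_n,\widehat L_n,\widetilde L_n$ differ by an almost surely finite amount, uniformly in $n$ and $\theta$. The same holds for the three versions of $\mathcal D_n$. We use whichever version is convenient.

### 5.1 Proof of Proposition 2.3

**Lemma 5.1.** *For each $K$ there is $c>0$ with the following property. If $R\ge2$ and $z'$ is $\mathcal F_{t-1}$-measurable, then on $\{\lambda_t,z'\in[c_1,KR]\}$,*
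$$\mathbb E\Big[\exp\Big\{\frac c{\Phi(R)}\Big(\ell(Y_t,z')-\ell(Y_t,\lambda_t)+c\,\mathsf d(\lambda_t,z')\Big)\Big\}\,\Big|\,\mathcal F_{t-1}\Big]\le1 .$$

**Proof.** Write $z=\lambda_t$ and $\Phi=\Phi(R)$. By (A1), it suffices to find predictable $h,H$ such that $\ell(Y_t,z')-\ell(Y_t,z)\le h\varepsilon_t-H$ and
$$|h|z^{\tau-1}\le C\Phi,\qquad h^2z^\tau\le C\Phi H,\qquad\mathsf d(z,z')\le CH.\tag{5.3}$$

*Case $z/2\le z'\le2z$.* Take $h$ and $H$ from (5.1). Then $|h|\asymp|z'-z|z^{-\gamma}$ and $H\asymp(z'-z)^2z^{-\gamma}$. Since $z^{\tau-\gamma}\le C\Phi$, (5.3) holds.

*Case $z'>2z$.* Use (5.1) again. As $\tau\ge1$, we have $hz^{\tau-1}\le C\int_z^{z'}u^{\tau-1-\gamma}du\le C\Phi$. The interval $[3z/2,z']$ carries a fixed fraction of $h=\int_z^{z'}du/V(u)$. Thus $H\ge czh\ge cz^{2-\gamma}$, and (5.3) follows.

*Case $z'<z/2$.* The increment of $\ell$ equals $G_1-Y_tG_0$, where $G_i=\int_{z'}^zu^i\,du/V(u)$. The interval $[z',3z/4]$ carries a fixed fraction of $G_0$, so $zG_0\ge(1+c)G_1$. Since $Y_t\ge0$, we may take $h=-(1+c)G_1/z$ and $H=cG_1$. As $\tau\le2$, we have $|h|z^{\tau-1}\le C\int_{z'}^zu^{\tau-1-\gamma}du\le C\Phi$. Again $H\ge cz|h|\ge cz^{2-\gamma}$. ∎

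We now prove the proposition, using $\widetilde\lambda$. Let $R$ be a power of two, $N=e^R$ and $\mathcal X=\{0,\dots,R\}^p$. Let $I_t$ be the predictable indicator of the event
$$\{Y_i\le R\text{ for }1-p\le i<t\}\cap\{\lambda_i\le R\text{ for }1-q\le i\le0\}.$$
When $I_t=1$, the value $\widetilde\lambda_t(\theta)$ lies in $[c_1,CR]$. It is then a $CR$-Lipschitz function of $(b,g|_{\mathcal X})$ for the supremum norm.

Call $n$ *admissible* if $n\le N$ and $I_{n+1}=1$. Almost surely, every large $n$ is admissible for the power of two $R\in[R_n,2R_n)$. It therefore suffices to prove the bound with $R$ in place of $R_n$, for large $R$ and large admissible $n$. Write $\|f\|_n^2=\sum_{t=1}^nf_t^2$.

**Step 1: a crude modulus of continuity.** We claim that almost surely, for large $R$, all admissible $n$ and all $\theta,\theta'\in\Theta$,
$$\Big|\sum_{t=1}^n\varepsilon_t\big(G(\widetilde\lambda_t(\theta))-G(\widetilde\lambda_t(\theta'))\big)\Big|\le CR^{p+2}\|\widetilde\lambda(\theta)-\widetilde\lambda(\theta')\|_n+1.\tag{5.4}$$
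Take an $N^{-2}$-net of the pairs $(b,g|_{\mathcal X})$. Its log-cardinality is at most $CR^{p+1}$. For an ordered pair of net points, put $h_t=I_t(G(\widetilde\lambda_t(\theta))-G(\widetilde\lambda_t(\theta')))$. For each of the $O(R)$ dyadic numbers $\varrho\in[1/N,CRN]$, apply (5.2) with
$$f_t=\frac{c\,h_t}{R\varrho}\mathbf 1\{\|h\|_t\le\varrho\},\qquad x=CR^{p+1}.$$
Here $\sum_tf_t^2\lambda_t^\tau\le C$. A union bound and the Borel–Cantelli lemma give $\sum_{t\le n}h_t\varepsilon_t\le CR^{p+2}(\|h\|_n+1/N)$ on the net. Since $|\varepsilon_t|\le CR$ for $t\le n$ and $G$ is Lipschitz, passing to arbitrary $\theta,\theta'$ costs $o(1)$. This proves (5.4).

**Step 2: linearization.** Put $\Delta_t=\widetilde\lambda_t(\theta)-\lambda_t$ and $\Lambda_t=(\lambda_{t-1},\dots,\lambda_{t-q})$. Then $\Delta_t=0$ for $t\le0$, and for $t\ge1$,
$$\Delta_t-\sum_jb_j\Delta_{t-j}=r_t:=(g-g^*)(X_{t-1})+(b-b^*)\cdot\Lambda_t .$$
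Let primes refer to a second parameter $\theta'$. Since $\sum_jb_j\le\bar b<1$,
$$\|r\|_n\le2\|\Delta\|_n,\qquad\|\Delta-\Delta'\|_n\le C\big(\|r-r'\|_n+|b-b'|\,\|\Delta\|_n\big).\tag{5.5}$$

Let $\mathcal H$ be the subspace of those $u\in\mathbb R^q$ for which $u\cdot\Lambda_t$ is almost surely a function of $X_{t-1}$. Let $u$ now denote the projection of $b-b^*$ on $\mathcal H^\perp$. We can write
$$r_t=\phi(X_{t-1})+u\cdot\Lambda_t,\qquad\phi\in S_m+S^0,$$
where $S^0$ is a fixed space of dimension at most $q+1$, and $(\phi,u)$ is a deterministic function of $\theta$.

Consider the quadratic forms
$$u\mapsto\inf_\psi\mathbb E\big[(\psi(X_0)+u\cdot\Lambda_1)^2\,\mathbf 1\{|X_0|+|\Lambda_1|\le T\}\big].$$
They increase with $T$, and their kernels decrease to $\mathcal H$. So one of them is positive definite on $\mathcal H^\perp$. Its empirical version is a continuous function of finitely many ergodic averages, and hence converges.

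It follows that $n|u|^2\le C\|r\|_n^2$ for large $n$, uniformly in $\theta$. For large admissible $n$ we deduce
$$\sqrt n\,|u|\le C\|\Delta\|_n,\qquad\|\phi(X_{\cdot-1})\|_n\le CR\|\Delta\|_n,\qquad\max_{t\le n}|\phi(X_{t-1})|\le CR.\tag{5.6}$$

**Step 3: nets with small relative error.** Let $\eta=R^{-3p-8}$. Partition $[-CR,CR]$ into at most $CR/\eta$ intervals, so that $|z-z'|\le\eta(|z|+1/N)$ whenever $z,z'$ lie in the same interval. A *label of size $d$* consists of:

- one of the restricted spaces $S$ counted in (A2);
- a list of at most $d+q+1$ points $x_i\in\mathcal X$;
- an interval for each value $\phi(x_i)$ and for each coordinate of $b$ and $u$.

There are at most $R^{Cd}$ labels. For each label realized by some $\theta\in\Theta$ with $g|_{\mathcal X}\in S$, select one such $\theta$. This defines a deterministic set $\mathcal N_d$.

Now fix $\theta\in\Theta(m)$ and $d=|m|$. Let $n_x=\#\{1\le t\le n:X_{t-1}=x\}$. Take a basis $\psi_1,\dots,\psi_k$ of the restriction of $S_m+S^0$ to the visited states. Choose visited states $x_1,\dots,x_k$ maximizing $|\det(\sqrt{n_{x_i}}\psi_j(x_i))|$, as in the classical construction of an Auerbach basis. Cramer's rule gives, for every visited $x$ and every $\psi$ in this space,
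$$\sqrt{n_x}\,|\psi(x)|\le\sum_{i=1}^k\sqrt{n_{x_i}}\,|\psi(x_i)| .$$
Let $\theta'\in\mathcal N_d$ have the same label as $\theta$ for these points. Taking $\psi=\phi-\phi'$ and using $k\le\#\mathcal X$, we get
$$\|(\phi-\phi')(X_{\cdot-1})\|_n\le(\#\mathcal X)^{3/2}\eta\,\big(\|\phi(X_{\cdot-1})\|_n+1\big).$$
With (5.5) and (5.6), this yields
$$\|\Delta-\Delta'\|_n\le CR^{2p+1}\eta\,(1+\|\Delta\|_n).\tag{5.7}$$

**Step 4: conclusion.** Apply Lemma 5.1 at the times when $I_t=1$. Then use Ville's inequality and a union bound over $d$ and $\mathcal N_d$. The failure probability can be made at most $\sum_dR^{-2d}$, which is summable over $R$. So almost surely, for large $R$, all admissible $n$, all $d$ and all $\theta'\in\mathcal N_d$,
$$\widetilde L_n(\theta')-\widetilde L_n(\theta^*)+c\,\mathcal D_n(\theta')\le Cd\,\Phi(R)\log R .$$
The derivatives of $D(z,z')$ and $\mathsf d(z,z')$ in $z'$ are bounded by $C|z'-z|$. By (5.1), (5.4) and (5.7), replacing $\theta'$ by $\theta$ changes the left side by at most
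$$1+CR^{3p+3}\eta\,(1+\|\Delta\|_n^2).$$
Since $\|\Delta\|_n^2\le CR^4\mathcal D_n(\theta)$, this is at most $2+c\,\mathcal D_n(\theta)/2$ for large $R$. ∎

### 5.2 Proof of Theorem 3.1

If $|m|>|m^*|$, then $|m|\le(|m^*|+1)(|m|-|m^*|)$. Proposition 2.3 gives, simultaneously for all such $m$,
$$\widehat C_n(m)-\widehat C_n(m^*)\ge(|m|-|m^*|)\big(\kappa_n-C\Phi(R_n)\log R_n\big).$$
This is positive when the constant in the theorem is large enough.

The map $\theta\mapsto\mathsf d(\lambda_0,\lambda_0(\theta))$ is bounded and almost surely continuous on the compact set $\Theta$. By the uniform ergodic theorem,
$$\liminf_n\ \inf_{\theta\in\Theta'}\mathcal D_n(\theta)/n>0\quad\text{a.s.}\tag{5.8}$$
for every closed $\Theta'\subset\Theta$ containing no $\theta$ with $\lambda_0(\theta)=\lambda_0$ a.s.

Apply this to the closed set in (A3). Since $\kappa_n$ and $\Phi(R_n)\log R_n$ are both $o(n)$, Proposition 2.3 gives
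$$\widehat C_n(m)-\widehat C_n(m^*)\ge cn-o(n),\qquad\text{uniformly over }m\ne m^*,\ |m|\le|m^*|.\tag{5.9}$$
∎

### 5.3 Proof of Corollary 3.2

For the first part, $\Phi(R)\le1+\log R$ when $\gamma=2$. Also $R_n\le n$ eventually, because $\mathbb EY_0<\infty$. Theorem 3.1 applies.

For the second part we use a standard drift fact. Let $(F_t)$ be nonnegative, stationary and predictable, with $\mathbb E(F_{t+1}\mid\mathcal F_{t-1})\le\rho F_t+C$ for some $\rho<1$. Then $\mathbb EF_0<\infty$. Indeed, Jensen's inequality gives $\mathbb E(F_0\wedge T)\le\mathbb E[(\rho^tF_0+C/(1-\rho))\wedge T]$, and we let $t\to\infty$ and then $T\to\infty$.

Extend the coefficients by zeros, and assume without loss of generality that $a_1>0$. Choose $\rho<1$ with $\sum_{j\ge1}(a_j+b_j^*)\rho^{-j}\le1$. Put
$$W_t=a_0+\sum_{j\ge1}\sum_{i\ge0}\rho^{-i}\big(a_{i+j}Y_{t-j}+b^*_{i+j}\lambda_{t-j}\big),\qquad A=\sum_{i\ge0}\rho^{-i}a_{i+1},\qquad z_t=a_0+\rho W_t .$$
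Then $\lambda_t\le W_t$. Separating the terms with $j=1$ in $W_{t+1}$ gives
$$AY_t\le W_{t+1}\le a_0+A\varepsilon_t+\rho\lambda_t+\rho(W_t-\lambda_t)=z_t+A\varepsilon_t .$$
By concavity, $W_{t+1}^{2-\tau}\le z_t^{2-\tau}+(2-\tau)Az_t^{1-\tau}\varepsilon_t$. For small $\delta>0$, (A1) now yields
$$\mathbb E\big(e^{\delta W_{t+1}^{2-\tau}}\mid\mathcal F_{t-1}\big)\le e^{(\delta+C\delta^2)z_t^{2-\tau}}\le\tfrac12e^{\delta W_t^{2-\tau}}+C .$$
The drift fact gives
$$\mathbb P(Y_0>x)+\mathbb P(\lambda_0>x)\le Ce^{-cx^{2-\tau}}.\tag{5.10}$$
The bound on $R_n$ follows by the Borel–Cantelli lemma. If $\tau<1+\gamma/2$, then $\tau-\gamma<2-\tau$, so $\Phi(R_n)\log R_n=o(\log n)$. ∎

### 5.4 Proof of Theorem 3.3

We first check (A3). If $\lambda_t(\theta)=\lambda_t$ a.s., then $(g-g^*)(Y_t)+(b-b^*)\lambda_t=0$. Given $\mathcal F_{t-1}$, the variable $Y_t$ has full support, so $g-g^*$ is constant. Since $\lambda_t$ is not constant, $\theta=\theta^*$.

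Moreover, the second difference of $g$ at $\xi\ge1$ equals $\beta_\xi$, and $g(1)-g(0)=\beta_0$. A model with a parameter close enough to $\theta^*$ therefore contains $m^*$. This proves (A3).

The consistency statements now follow from Theorem 3.1. For $\tau<2$ use Corollary 3.2. For $\tau=2$, use the fact that $\mathbb EY_0^s<\infty$ implies $R_n\le n^{1/s}$ eventually. In both cases $\Phi(R_n)\log R_n=o(n)$, so (5.9) holds for every $\kappa_n=o(n)$.

It remains to show that, for the small penalties, some model $m^*\cup\{\xi\}$ beats $m^*$ with probability tending to one. Put
$$x_t(\xi)=\sum_{k\ge0}(b^*)^k(Y_{t-1-k}-\xi)^+,\qquad\bar F(x)=\mathbb P(Y_0>x).$$
Since $g^*(y)\asymp1+y$, we have $\lambda_t\asymp1+x_t(0)$. Also $x_t(0)\le C\xi+x_t(\xi)$. Hence
$$Y_{t-1}+x_t(\xi)\le C\lambda_t,\qquad\text{and}\qquad\lambda_t\le Cx_t(\xi)\ \text{ on }\{Y_{t-1}>2\xi\}\text{ if }\xi\ge1.\tag{5.11}$$

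By (5.11) and (A5), $\bar F(2x)\ge ce^{-Cx^{2-\tau}}\bar F(x)$ for $x\ge1$. Iteration gives, for large $x$,
$$\bar F(x)\ge e^{-Cx^{2-\tau}}\ \text{ if }\tau<2,\qquad\bar F(x)\ge x^{-C}\ \text{ if }\tau=2.\tag{5.12}$$
The ratio condition in (A5) passes to the marginal law. It gives
$$\bar F(\xi)\ge c\,\bar F(\xi-1)/(\xi+1)\qquad(\xi\in\mathbb N).\tag{5.13}$$

Finally, put $\nu=\tau-\gamma>0$ and $\zeta=2+\tau-2\gamma$. By (5.10) or (A6), $\mathbb EY_0^s<\infty$ for some $s>\max\{1,\zeta\}$.

**Lemma 5.2.** *We have $\sup_{\Theta(m^*)}L_n-L_n(\theta^*)=O_P(1)$.*

**Proof.** Use the coordinates $(\omega,b,(\beta_\xi)_{\xi\in m^*})$. By Proposition 2.3 and (5.8), we may restrict $\theta$ to any fixed ball around $\theta^*$.

On a small ball, $\lambda_t(\theta)\ge c(1+\sum_kb_0^kY_{t-1-k})$. There, $\lambda_t(\theta)$ and its first two derivatives are bounded by $C(1+\sum_kb_1^kY_{t-1-k})$. The numbers $b_0<b^*<b_1$ can be taken arbitrarily close to $b^*$.

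We control the ratios by a small power, in the spirit of Francq and Zakoïan (2004). Fix $\delta>0$ and take the ball so small that $b_2=(b_1b_0^{\delta-1})^{1/\delta}<1$. Put $U_t=1+\sum_kb_2^kY_{t-1-k}\in L^s$. Hölder's inequality gives
$$|\nabla\lambda_t(\theta)|+|\nabla^2\lambda_t(\theta)|\le C\lambda_t(\theta)U_t^\delta,\qquad\lambda_t(\theta)\le CU_t .$$

The Hessian of $\ell(Y_t,\lambda_t(\theta))$ is thus dominated by $C(Y_t+U_t)U_t^{(1-\gamma)^++2\delta}$. The score at $\theta^*$ is a martingale difference with second moment at most $C\,\mathbb EU_0^{\zeta+2\delta}$. For small $\delta$, the first bound is integrable and the second is finite.

The expected Hessian at $\theta^*$ is $-\mathbb E[\nabla\lambda_t\nabla\lambda_t^{\top}/V(\lambda_t)]$. It is negative definite. Otherwise, differentiating (1.1) would give a linear relation between $1$, $\lambda_t$ and the $(Y_t-\xi)^+$, which full support excludes.

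By the uniform ergodic theorem, $\nabla^2L_n\le-cn\,\mathrm{Id}$ on a smaller ball for large $n$. The supremum is then at most $|\nabla L_n(\theta^*)|^2/(2cn)=O_P(1)$. ∎

The next lemma produces a profitable spurious knot. The use of many nearly orthogonal scores goes back to Hartigan (1985). The second moment argument is of the kind used in Ingster and Suslina (2003). For $B=B_n\in[1,n]$, put
$$\chi_t=\min\{1,(2-\lambda_t/B)^+\},\qquad f_t(\xi)=\frac{\chi_tx_t(\xi)}{V(\lambda_t)},\qquad\sigma^2(\xi)=\mathbb E\big[f_0(\xi)^2v(\lambda_0)\big].$$

**Lemma 5.3.** *Let $1\le\xi_1<\dots<\xi_J\le B$ be integers depending on $n$, with $2^{24}\le J\le\log n$. Put $\sigma_j=\sigma(\xi_j)$ and $\Omega_j=\{\max_{1\le k\le\log^2n}Y_{-k}>\xi_j\}$. Suppose that $n\mathbb P(\lambda_0>B)\to0$ and that, for some $\delta>0$ and all large $n$,*
$$\sigma_j^2\ge n^{\delta-1}B^\zeta+\mathbb E\big[\lambda_0^\zeta\mathbf 1\{\lambda_0>B\}\big]\quad\text{for all }j,\tag{5.14}$$
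$$\mathbb E\big[\chi_0^2\lambda_0^\zeta\mathbf 1_{\Omega_j}\big]\le\sigma_i^2/\log^3n\quad\text{for all }i<j.\tag{5.15}$$
*Then, with probability at least $1-4J^{-1/2}-o(1)$,*
$$\max_j\ \sup_{\Theta(m^*\cup\{\xi_j\})}L_n-L_n(\theta^*)\ge c\,\xi_1^\nu\log J .$$

**Proof.** *Step 1: a variance bound.* Let $\Psi_t=\psi(\lambda_t,x_t(\xi_i),x_t(\xi_j))$, where $\psi$ is $n^C$-Lipschitz on the convex domain $\{\lambda\ge c_1,\ 0\le x,x'\le C\lambda\}$. Suppose that $0\le\Psi_t\le Cn^{-\delta}$ and $n\mathbb E\Psi_0\le C$. We claim that
$$\mathrm{Var}\Big(\sum_{t=1}^n\Psi_t\Big)\le Cn^{-\delta}\log n.\tag{5.16}$$

We use the quantile coupling of Davis and Liu (2016). Start two copies of the process from independent stationary pasts, and drive them by the same uniform variables from time 1. By stochastic ordering, $\mathbb E|Y_t-Y_t'|=\mathbb E|\lambda_t-\lambda_t'|$ for $t\ge1$. Therefore
$$\mathbb E|\lambda_t-\lambda_t'|+\mathbb E|x_t(\xi)-x'_t(\xi)|\le C(a+b^*)^t .$$
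Since $\Psi_t'$ is independent of $\Psi_0$, we get $|\mathrm{Cov}(\Psi_0,\Psi_t)|\le Cn^C(a+b^*)^t$. Use this for $t>C\log n$, and the bound $\mathbb E\Psi_0^2\le Cn^{-1-\delta}$ for the other lags. This proves (5.16).

*Step 2: near orthogonality.* Put
$$w_{tj}=\frac{f_t(\xi_j)}{\sigma_j\sqrt n},\qquad Z_j=\sum_{t=1}^nw_{tj}\varepsilon_t,\qquad A_{ij}(k)=\sum_{t=1}^kw_{ti}w_{tj}v(\lambda_t).$$
We have $v(\lambda_t)\asymp\lambda_t^\tau$. By (5.11) and (5.14), $w_{tj}^2\lambda_t^\tau\le Cn^{-\delta}$. Clearly $\mathbb EA_{jj}(n)=1$.

For $i<j$, split $\mathbb E[f_0(\xi_i)f_0(\xi_j)v(\lambda_0)]$ according to $\Omega_j$. On $\Omega_j$, the Cauchy–Schwarz inequality and (5.15) give the bound $C\sigma_i\sigma_j(\log n)^{-3/2}$. Off $\Omega_j$, only remote lags enter $x_0(\xi_j)$, and the contribution is at most $n^C(b^*)^{\log^2n}$. Hence $\mathbb EA_{ij}(n)\le1/\log n$.

By (5.16) and Chebyshev's inequality, with probability tending to one,
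$$|A_{ij}(n)-\mathbf 1_{i=j}|\le2/\log n\quad\text{for all }i,j.\tag{5.17}$$

*Step 3: one score is large.* Set all the weights $w_{tj}$ to zero from the first time $t$ at which some $A_{ij}(t)$ exceeds $\mathbf 1_{i=j}+2/\log n$. This change is predictable. It has no effect on the event (5.17), because the $A_{ij}$ are nondecreasing.

By (A1), $\mathbb E(\exp(c|\varepsilon_t|\lambda_t^{-\tau/2})\mid\mathcal F_{t-1})\le C$. The conditional cumulant function $K_t$ of $\varepsilon_t$ therefore satisfies, for small $|u|\lambda_t^{\tau/2}$,
$$K_t(u)=\tfrac12u^2v(\lambda_t)\big(1+O(|u|\lambda_t^{\tau/2})\big).$$

Let $\mu^2=\frac12\log J$ and $\mathcal E_j=\exp\{\mu Z_j-\sum_tK_t(\mu w_{tj})\}$, so that $\mathbb E\mathcal E_j=1$. The product $\mathcal E_i\mathcal E_j$ is another exponential martingale of mean one, multiplied by
$$\exp\sum_t\big\{K_t(\mu w_{ti}+\mu w_{tj})-K_t(\mu w_{ti})-K_t(\mu w_{tj})\big\}\le\exp\{\mu^2\mathbf 1_{i=j}+o(1)\}.$$
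Thus $J^{-1}\sum_j\mathcal E_j$ has variance at most $J^{-1/2}+o(1)$. With probability at least $1-4J^{-1/2}-o(1)$, (5.17) holds and $\mathcal E_j\ge1/2$ for some $j$. For that $j$ we have $\mu Z_j\ge\mu^2/3-\log2$, and so $Z_j\ge\mu/4$.

*Step 4: the curvature is small.* Let $y_t=(Y_{t-1}-\xi_j)^+$. We have $\lambda_t\ge(b^*)^k\lambda_{t-k}$ and $\gamma<2$. Minkowski's inequality then gives
$$\big\|x_0(\xi_j)\lambda_0^{-\gamma/2}\big\|_{L^2}\le\sum_{k\ge0}(b^*)^{k(1-\gamma/2)}\big\|y_0\lambda_0^{-\gamma/2}\big\|_{L^2}\le C\big\|y_0\lambda_0^{-\gamma/2}\big\|_{L^2}.$$
On $\{y_0>0\}$ we have $\lambda_0\ge c\xi_j$, so $y_0^2\lambda_0^{-\gamma}\le C\xi_j^{-\nu}y_0^2\lambda_0^{\tau-2\gamma}$. Splitting at $\lambda_0=B$ and using (5.14), we obtain
$$\mathbb E[x_0(\xi_j)^2/V(\lambda_0)]\le C\xi_j^{-\nu}\sigma_j^2 .$$

Hence $\Psi_t=\xi_j^\nu\chi_t^2x_t(\xi_j)^2/(n\sigma_j^2V(\lambda_t))$ satisfies the conditions of Step 1. The martingale $\sum_t\Psi_t\varepsilon_t/\lambda_t$ has variance at most $Cn^{-\delta}$. Also $\chi_1=\dots=\chi_n=1$ with probability tending to one. Therefore, with probability tending to one,
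$$T_j:=\sum_{t=1}^n\frac{x_t(\xi_j)^2}{V(\lambda_t)}\Big(1+\frac{Y_t}{\lambda_t}\Big)\le Cn\sigma_j^2\xi_j^{-\nu}\quad\text{for all }j.$$

*Step 5: the gain.* For $z\ge\lambda_t$ we have $|\partial_z^2\ell(Y_t,z)|\le C(1+Y_t/\lambda_t)/V(\lambda_t)$. Adding $\beta(y-\xi_j)^+$ to $g^*$, with $\beta\ge0$, thus raises $L_n$ by at least
$$\beta\sigma_j\sqrt n\,Z_j-C\beta^2T_j .$$
Take the index $j$ from Step 3 and $\beta=c\mu\xi_j^\nu/(\sigma_j\sqrt n)$ with $c$ small. The gain is at least $c\mu^2\xi_j^\nu$. Since $2\nu\le\zeta$, (5.14) shows that $\beta\to0$, so the parameter belongs to $\Theta(m^*\cup\{\xi_j\})$. ∎

We complete the proof of the theorem by choosing the levels.

**(1.) The case $\tau<2$.** By (5.10), there is an integer $B\asymp(\log n)^{1/(2-\tau)}$ with $\mathbb P(\lambda_0>B)+\bar F(B)\le n^{-4}$. Then $\mathbb E[\lambda_0^\zeta\mathbf 1\{\lambda_0>B\}]\le Cn^{-2}$.

Let $J=\lfloor\sqrt{\log n}\rfloor$ and $t_j=n^{-1/4}(\log n)^{-Aj}$, where $A$ is a large constant. Let $\xi_j$ be the least integer with $\bar F(\xi_j)\le t_j$. Since $t_J\ge n^{-1/3}$, we have $\xi_j\le B$. By (5.13), $\bar F(\xi_j)\ge ct_j/B$, so the levels are distinct for large $A$.

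On $\{Y_{-1}>\xi_j\}$ we have $x_0(\xi_j)\ge1$. This gives $\sigma_j^2\ge ct_jB^{-5}$, and (5.14) holds with $\delta=1/2$. The left side of (5.15) is at most $(2B)^\zeta t_j\log^2n$, so (5.15) holds for large $A$.

By (5.12), $\xi_1\ge c(\log n)^{1/(2-\tau)}$. Lemma 5.3 yields a gain of at least $c\varphi_n$ with probability tending to one. Lemma 5.2 and (5.9) complete the proof.

**(2.) The case $\tau=2$.** Let $s>\max\{1,\zeta\}$ satisfy $\mathbb EY_0^s<\infty$. Let $s'\ge s$ satisfy $\bar F(x)\ge x^{-s'}$ for large $x$. Fix $J\ge2^{24}$ and $0<\varrho<(s-\zeta)/(s'-\zeta)$. Take
$$B=n^{1/s},\qquad u_j=\varrho^{J+1-j}/s,\qquad\xi_j=\lceil n^{u_j}\rceil .$$
Then $n\mathbb P(\lambda_0>B)\to0$ and $u_Js'<1$. By (5.11),
$$\sigma_j^2\ge c\,\xi_j^\zeta\big(\bar F(2\xi_j)-\mathbb P(\lambda_0>B)\big)\ge cn^{-u_j(s'-\zeta)} .$$
The right side of (5.14) is at most $Cn^{\delta-(s-\zeta)/s}$. By Hölder's inequality, the left side of (5.15) is at most $Cn^{-u_j(s-\zeta)}\log^2n$. The choice of $\varrho$ gives both conditions for small $\delta$.

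Lemma 5.3 yields a gain of at least $cn^{\nu\varrho^J/s}$, with probability at least $1-4J^{-1/2}-o(1)$. Since $J$ is arbitrary, Lemma 5.2 and (5.9) show that every $\kappa_n\le n^{o(1)}$ overfits.

If the tail index exists, then for each fixed $J$ we may take $s$ and $s'$ close to $\alpha$, and $\varrho$ close to one. The exponent $\nu\varrho^J/s$ is then arbitrarily close to $(2-\gamma)/\alpha$. ∎

### 5.5 Proof of Theorem 3.4

If $\tau<1+\gamma/2$, apply Corollary 3.2. If $1+\gamma/2\le\tau<2$, then $\gamma<\tau$ and $\log n=o(\varphi_n)$, so the BIC overfits by Theorem 3.3. The same theorem covers $\gamma<\tau=2$.

There remains the case $\tau=\gamma=2$, where Proposition 2.3 is not precise enough. The proofs of (A3), (5.9) and (5.11) still apply, so it suffices to establish the following lemma. This is where the constraints $\beta_\xi\ge0$ are essential to our argument.

**Lemma 5.4.** *Let $\tau=\gamma=2$. Almost surely, for all large $n$, all $m$ and all $\theta\in\Theta(m)$,*
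$$\widehat L_n(\theta)-\widehat L_n(\theta^*)\le C|m|\log\log n .$$

**Proof.** Let $N$ be the power of two with $N/2<n\le N$. Put $l=\log N$ and $\eta=l^{-4}$.

We may assume that the left side is nonnegative. We may also delete the knots above $R_n$, since they do not affect $\widehat L_n$. Then $d=|m|\le Cn^{1/s}$ with $s>1$, and Proposition 2.3 gives $\mathcal D_n(\theta)\le Cn^{1/s}l^2$.

*Step 1: the low knots.* Let $\xi_0=1+\max m^*$, and let $(\xi_i,\beta_i)_{i\ge1}$ list the knots that are at least $\xi_0$, with their coefficients. Put
$$w=\big(\omega-\omega^*,\ b-b^*,\ (\beta_\xi-\beta^*_\xi)_{\xi<\xi_0}\big),\qquad\Delta_t=\lambda_t(\theta)-\lambda_t,\qquad Q=\sum_{t=1}^n\Delta_t^2/\lambda_t^2 .$$
On $\{Y_{t-1}\le\xi_0,\ \lambda_{t-1}\le T\}$, we have $\Delta_t-b\Delta_{t-1}=w\cdot z_t$, where
$$z_t=\big(1,\ \lambda_{t-1},\ ((Y_{t-1}-\xi)^+)_{\xi<\xi_0}\big).$$
For large $T$, the second moment matrix of $z_t$ on this event is nonsingular, by full support. On this event $\lambda_t$, $\lambda_{t-1}$ and $w\cdot z_t$ are bounded. So $(w\cdot z_t)^2$ is at most $C$ times the sum of the terms of $\mathcal D_n(\theta)$ at times $t-1$ and $t$. The ergodic theorem gives
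$$n|w|^2\le C\mathcal D_n(\theta)\le CQ,\qquad\text{and hence }|w|\le n^{-c}.$$

For large $N$, we have $\sum_k\bar b^{\,k/2}Y_{t-1-k}\le N$ for all $1\le t\le N+1$. Lags $k>Cl$ therefore contribute at most $N^{-3}$ to $\lambda_t(\theta)$ and to its derivative in $b$. For $k\le Cl$ we have $b^k\asymp(b^*)^k$. It follows that
$$\lambda_t(\theta)\asymp\lambda_t,\qquad|\nabla_w\lambda_t(\theta)|\le Cl\lambda_t .$$
These bounds also hold for real knots and for smaller values of $|w|$ and of the $\beta_i$.

*Step 2: the high knots.* Put
$$P_t=\sum_i\beta_ix_t(\xi_i)/\lambda_t,\qquad\bar P_t=\sum_i\beta_ix_t(\xi_i/2)/\lambda_t\le C .$$
Since $|\Delta_t/\lambda_t-P_t|\le Cl|w|$, we have $\|P\|_n^2\le Cl^2Q$.

Let $\mathsf n(x)=\#\{1\le t\le n:Y_{t-1}>x\}$. By (A5) and (5.11), for small $c$ the process
$$\exp\sum_{t\le n}\big(c\mathbf 1\{Y_{t-1}>\xi/2\}-\mathbf 1\{Y_t>2\xi\}\big)$$
is a supermartingale. Hence, almost surely for large $N$, we have $\mathsf n(\xi/2)\le C(\mathsf n(2\xi)+l)$ for all $n\le N$ and all integers $1\le\xi\le N$.

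Write $\xi_{ij}=\max(\xi_i,\xi_j)$. By (5.11), $\|P\|_n^2\ge c\sum_{i,j}\beta_i\beta_j\mathsf n(2\xi_{ij})$. On the other hand, $x_t(\xi/2)\le N^{-3}$ unless one of the last $Cl$ counts exceeds $\xi/2$. Therefore
$$\|\bar P\|_n^2\le C+Cl\sum_{i,j}\beta_i\beta_j\big(\mathsf n(\xi_{ij}/2)+l\big)\le Cl^3(1+Q).$$

*Step 3: rounding.* Round the $\beta_i$ and the coordinates of $w$ toward zero on the grid $\{0\}\cup\{\pm N^{-3}(1+\eta)^j:j\ge0\}$. Round each $\xi_i$ up to a power $\xi_i'$ of $1+\eta$. The resulting parameter $\theta'$ lies in a deterministic set of cardinality at most $l^{Cd}$.

Put $\delta_t=(\lambda_t(\theta)-\lambda_t(\theta'))/\lambda_t$. We have $0\le(y-\xi_i)^+-(y-\xi_i')^+\le2\eta(y-\xi_i/2)^+$. Thus $|\delta_t|\le C\eta(l|w|+\bar P_t)+C/N$, and
$$\max_{t\le n}|\delta_t|\le C\eta,\qquad\|\delta\|_n^2\le C\eta(1+Q)/l.\tag{5.18}$$

The ratio $\lambda_t(\theta')/\lambda_t$ is bounded above and below. At the predictable times when this holds, the first case in the proof of Lemma 5.1 applies with $\Phi=1$ and $H\asymp(z'-z)^2/z^2$. Use Ville's inequality and a union bound with failure probability $\sum_dl^{-2d}$, which is summable over $N$. With $Q'$ defined from $\theta'$, we get
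$$L_n(\theta')-L_n(\theta^*)\le-cQ'+Cd\log l.\tag{5.19}$$

*Step 4: from $\theta'$ back to $\theta$.* By (5.18), both $Q$ and the sum of the $D$-terms in (5.1) change by $o(1)(1+Q)$.

For the martingale term, keep the knots of $\theta$ and round its coefficients to mesh $N^{-5}$. Call the result $\theta''$. This changes the martingale term by $o(1)$, and there are at most $N^{Cd}$ pairs $(\theta'',\theta')$. Put $h_t=G(\lambda_t(\theta''))-G(\lambda_t(\theta'))$. Apply (5.2) with
$$f_t=c\eta^{-1}h_t\mathbf 1\{|h_t|\le C\eta/\lambda_t\},\qquad x=Cdl .$$
By (5.18), almost surely for large $N$,
$$\sum_{t\le n}h_t\varepsilon_t\le C\eta^{-1}\|\delta\|_n^2+C\eta dl+o(1)=o(1)(d+Q).$$
All the $o(1)$ terms are uniform in $m$ and $\theta$. Combining these bounds with (5.19) proves the lemma, and hence the theorem. ∎

### 5.6 Proof of Proposition 4.1

The function $M(s)=\mathbb E(b^*+a\Gamma)^s$ is strictly convex and tends to infinity, with $M(0)=1$ and $M(1)<1$. So the equation $M(\alpha)=1$ has a unique positive root, and $\alpha>1$.

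Given $\lambda_t=\lambda$, the variable $Y_t$ is Poisson with random mean $\lambda\Gamma$. Hence $\lambda_{t+1}/\lambda$ converges to $b^*+a\Gamma$, in law and with all moments, as $\lambda\to\infty$.

For $1\le s<\alpha$, this gives $\mathbb E(\lambda_{t+1}^s\mid\mathcal F_{t-1})\le\rho\lambda_t^s+C$ with $\rho<1$. The drift fact of Section 5.3 and (5.11) yield $\mathbb EY_0^s<\infty$.

Now let $s'>\alpha$, and let $\Pi_k$ be a product of $k$ independent copies of $b^*+a\Gamma$. There exist $k$ and $A>1$ with $\mathbb P(\Pi_k>A)>A^{-s'}$. Otherwise $\mathbb E\Pi_k^s=M(s)^k$ would be bounded in $k$ for $\alpha<s<s'$, although $M(s)>1$.

Given $\lambda_t=\lambda$, the ratio $\lambda_{t+k}/\lambda$ converges in law to $\Pi_k$ as $\lambda\to\infty$. By stationarity, $\mathbb P(\lambda_0>Ax)\ge A^{-s'}\mathbb P(\lambda_0>x)$ for large $x$. Since $\lambda_0$ is unbounded, iteration gives $\mathbb P(\lambda_0>x)\ge cx^{-s'}$. Finally, $\bar F(x)\ge c\,\mathbb P(\lambda_0>x)$ by (A5). Letting $s$ and $s'$ tend to $\alpha$ completes the proof. ∎
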